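# Optimal Test Set Sizes for Minimal Kernel-Based Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel-based network can be minimized by keeping K of its N kernels and tuning their common radius on a test set. Kraaijveld and Duin gave a test set size which makes the measured error reliable, whichever network is selected. We determine the necessary and sufficient size up to an absolute constant factor, simultaneously in N, K, the dimension d, and the three parameters of accuracy and confidence. The number of available kernels matters only up to an explicit saturation point, which depends on d. We also prove an explicit bound that is independent of d, and show that its leading constant is optimal when K/N tends to zero.

## Introduction

The Parzen classifier places a kernel on every learning sample ([Parzen 1962], [Specht 1990]). To save storage and time one keeps only K of the N kernels [Fukunaga 1989]. If the subset and the radius are selected on a test set, the measured error becomes optimistic. The question of [Kraaijveld 1991] is: *how many test samples ensure, with confidence 1 − δ, that no network with error above ε has that error underestimated by a fraction γ or more?* Theorem 3 of that paper shows that

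$$m\ge\max\left(\frac{8}{\gamma^2\varepsilon}\ln\frac8\delta,\ \frac{32(\log_2K+K\log_2(eN/K))}{\gamma^2\varepsilon}\ln\frac{16}{\gamma^2\varepsilon}\right)\tag{1}$$

samples suffice.

Later general results improve (1). By [Li 2001] the last logarithm can be replaced by O(ln(1/ε)). Alternatively, the number of dichotomies can be inserted directly in the inequality of [Anthony 1993], or in its recent refinement [Portier 2026]. With

$$H=\ln\binom NK+\ln\frac K{\varepsilon\delta},$$

this gives a size of order $(H+\ln(1/\gamma))/(\gamma^2\varepsilon)$. These results do not say how many samples the networks actually require.

Let m\* be the required size and κ = min(K, N − K). Our main result, theorem 4, is that for K ≥ 2 and for ε, δ below an absolute constant,

$$m^*\asymp\frac1{\gamma^2\varepsilon}\left(\kappa\ln\min\left(\frac N\kappa,\frac{\kappa^{d-1}}{\varepsilon^d}\right)+\ln\frac K{\varepsilon\delta}\right).\tag{2}$$

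The implied constants depend on none of the six parameters. Theorems 3 and 5 also find the leading constant of the best dimension-free bound. As K/N → 0,

$$\sup_d m^*=(1+o(1))\frac{H}{\mathrm{kl}((1-\gamma)\varepsilon,\varepsilon)},\tag{3}$$

uniformly in K ≥ 2, γ ≤ 1 and ε, δ ≤ 1/2. Here kl is the binary relative entropy.

We proceed in three steps. The next section defines the networks and m\*. The one after it constructs dichotomies that minimized networks can induce. The third proves the upper bounds and turns the constructions into matching lower bounds.

## A Class of Kernel-Based Networks

We are given N *kernels*, with centres $c_i\in\Re^d$ and labels $\theta_i\in\{-1,+1\}$. For a subset J of K kernels and a radius r > 0, the *vote* at x is

$$\sum_{i\in J}\theta_i\,\mathbf 1[\|x-c_i\|\le r].$$

The corresponding *network* outputs +1 if the vote is positive and −1 otherwise. The opposite rule for ties is obtained by reversing all labels. The set of these networks is $F^N$. The *trace* of a network on a finite set Ω is the part of Ω on which it outputs +1.

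The *test set* consists of m independent samples from a distribution D on $\Re^d\times\{-1,+1\}$, and S(A) is the number of them in a set A. If A is the set of samples misclassified by f, then $\varepsilon(f)=D(A)$ and $\hat\varepsilon(f)=S(A)/m$. We call f *deceptive* if

$$\varepsilon(f)>\varepsilon\quad\text{and}\quad\hat\varepsilon(f)\le(1-\gamma)\varepsilon(f).$$

The *required size* m\* is the least positive integer with the following property: for all m ≥ m\*, all choices of the N kernels in $\Re^d$ and all D, the probability that $F^N$ contains a deceptive network is at most δ.

Throughout, 0 < γ ≤ 1. The letters c and C denote positive absolute constants, which may change from line to line.

## Dichotomies of Minimized Kernel-Based Networks

Each construction below involves finitely many points and radii. We can therefore make a kernel *idle*, by placing it so far away that it covers none of the points.

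The first construction uses only the choice of the subset. It rests on the familiar approximation of half-spaces by large balls (see e.g. [Bhusal 2026]).

**Lemma 1:** *Let a finite set $\Omega\subset\Re^d$ and at most N/8 hyperplanes be given, and let k ≤ κ/2. The kernels can be placed so that every union of at most k of the hyperplanes meets Ω in the trace of a network.*

**proof:** Consider a hyperplane $w\cdot x=b$ with ‖w‖ = 1. Choose σ > 0 such that all points of Ω off the hyperplane have $|w\cdot x-b|>\sigma$. The ball with radius R and centre (b′ + R)w contains x exactly when

$$\|x-b'w\|^2\le2R(w\cdot x-b').$$

For b′ = b ± σ and large R, it agrees on Ω with the half-space $w\cdot x>b'$. A pair of such kernels with opposite labels thus has the indicator of the hyperplane as its vote on Ω. One R serves all hyperplanes.

For each hyperplane include this *positive pair*, and also a *negative pair* with the labels reversed. Make the other kernels idle; there are at least N/2 of them. The vote of all N kernels vanishes on Ω.

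Let j ≤ k hyperplanes be given. If K ≤ N/2, select their positive pairs and K − 2j idle kernels. If K > N/2, select everything except their negative pairs and N − K − 2j idle kernels. In both cases the vote at x ∈ Ω counts the given hyperplanes through x. ❑

The second construction uses only the radius.

**Lemma 2:** *Let Z be a set of at most K/2 nonpositive integers, and let R be a positive integer. There are K kernels on the real line whose vote at x with radius r is $\mathbf 1[x-r\in Z]$, for all x, r ∈ {1, …, R}.*

**proof:** For each z ∈ Z put a positive kernel at z + 1/4 and a negative one at z − 1/4. Together they vote $\mathbf 1[x-r\le z]-\mathbf 1[x-r\le z-1]$. Make the other kernels idle. ❑

In high dimension the order in which the kernels reach the points is unrestricted.

**Lemma 3:** *Let d > N. Let an integer t(ω, i) be given for every ω in a finite set and every kernel i, and let T ≥ 1. There are centres, points $x_\omega$ and radii $r_1,\dots,r_T$ such that kernel i covers $x_\omega$ at radius $r_t$ exactly when t(ω, i) ≤ t.*

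**proof:** Let $c_i$ be half the i-th unit vector. Give $x_\omega$ the coordinates −t(ω, i) for i ≤ N, and use coordinate N + 1 to give all these points the same norm R. Then $\|x_\omega-c_i\|^2=R^2+1/4+t(\omega,i)$. Take $r_t^2=R^2+1/4+t$. ❑

## Generalization Capabilities of Kernel-Based Networks

We treat three questions in turn:

- An explicit sufficient size that is independent of the dimension.
- The order of the required size in each dimension.
- The leading constant of the required size in high dimension.

Write $\mathrm{kl}(a,p)=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}$, put $I(p,\gamma)=\mathrm{kl}((1-\gamma)p,p)$, and let I = I(ε, γ). From $\mathrm{kl}(a,p)=\int_a^p\frac{x-a}{x(1-x)}dx$ we get

$$I(p,\gamma)=\gamma^2p\,\psi(p,\gamma),\qquad\psi(p,\gamma)=\int_0^1\frac{(1-s)\,ds}{(1-\gamma s)(1-p(1-\gamma s))}.\tag{4}$$

The integrand lies between 1 − s and 1/(1 − p). Hence 1/2 ≤ ψ ≤ 1/(1 − p), and ψ is continuous on [0, 3/4] × [0, 1].

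If an event has probability π under Bin(n, p) and π′ under Bin(n, (1 − γ)p), the data processing inequality for relative entropy gives

$$\pi'\ln(1/\pi)-\ln2\le\mathrm{kl}(\pi',\pi)\le nI(p,\gamma).\tag{5}$$

For a probability measure Q, the *distance* between two sets is the Q-measure of their symmetric difference. Balls in $\Re^d$ have capacity (VC dimension) d + 1 [Dudley 1979]. By [Haussler 1995] they can therefore be split into at most $(C/u)^{d+1}$ parts of diameter at most u, for any Q and 0 < u ≤ 1. We need two more known results.

**Theorem 1** *([Giné 2001], [Chernozhukov 2014, corollary 5.1], combined with [Bousquet 2002]): Let 𝒜 be a pointwise measurable class of sets with D(A) ≤ p ≤ 1, and let a ≥ e and v ≥ 1. Suppose that for every finitely supported Q and 0 < u ≤ 1 the class can be split into at most $(a/u)^v$ parts of diameter at most u. Then for x > 0, with probability at least $1-e^{-x}$,*

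$$\sup_{A\in\mathcal A}|S(A)-mD(A)|\le C\left(\sqrt{mpW}+W\right),\qquad W=v\ln(a/p)+x.$$

**Theorem 2** *[Greenberg 2014]: If Y is Bin(n, p) with p < 1 − 1/n, then P(Y ≤ np) > 1/4.*

The networks are right-continuous in r, so every subset of $F^N$ meets the measurability condition of theorem 1.

Our first bound uses the observation of [Devroye 1988] and [Kraaijveld 1991] that the output at a point changes at most K times as r grows. We combine it with chaining over nested brackets (cf. [Ossiander 1987]), arranged so that nothing is lost in the exponent.

**Theorem 3:** *Let 1 ≤ K ≤ N and 0 < ε < 1. In any dimension, the probability that $F^N$ contains a deceptive network is at most*

$$22\binom NK\left(1+\frac{6K\gamma^2m}{(1-\varepsilon)^2}\right)e^{-mI}.\tag{6}$$

*For ε, δ ≤ 1/2 this is at most δ whenever*

$$m\ge\frac{H+\ln H+10}{I},$$

*and in particular whenever $m\ge2(H+\ln H+10)/(\gamma^2\varepsilon)$.*

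**proof:** Put

$$\beta=\frac\gamma{1-(1-\gamma)\varepsilon}\in(0,1],\qquad M=\frac m{1-\beta\varepsilon},\qquad G=(1-\beta\varepsilon)^me^{\beta\varepsilon M}.$$

Then βM = γm/(1 − ε). The tangent to ln(1 − x) at βε gives $(1-x)^m\le Ge^{-Mx}$ for 0 ≤ x ≤ 1. With $0^0=1$, define

$$X(A)=(1-\beta)^{S(A)}e^{\beta MD(A)}.$$

This is multiplicative over disjoint unions. For disjoint A, B and s ≥ 1, independence of the samples and the tangent bound give

$$\mathbb E[X(A)X(B)^s]\le G\exp\big(MD(B)((1-\beta)^s-1+s\beta)\big)\le G\exp\big(MD(B)s^2\beta^2/2\big).\tag{7}$$

Next put $b=(1-\beta)^{1-\gamma}e^{\gamma/(1-\varepsilon)}$. Then b ≥ 1. This is clear for γ = 1, and otherwise it follows from

$$-\ln(1-\beta)\le\frac{\beta}{1-\beta}=\frac{\gamma}{(1-\gamma)(1-\varepsilon)}.$$

So the error set A of a deceptive network satisfies

$$X(A)\ge b^{mD(A)}\ge b^{m\varepsilon}=G\left(\frac{(1-\beta)^{(1-\gamma)\varepsilon}}{1-\beta\varepsilon}\right)^m=Ge^{mI}.\tag{8}$$

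Now fix the subset J, and let $A_r$ be the error set at radius r. The function

$$\tau(r)=\sum_{i\in J}D(\|x-c_i\|\le r)$$

is nondecreasing, with values in [0, K]. Let η = 1/(6Mβ²). A *block of level j* is a maximal interval of radii on which $\lfloor2^j\tau(r)/\eta\rfloor$ is constant. The points that enter one of the K balls within such a block have total probability at most $\eta2^{-j}$.

Fix a block of level 0. For r in it, let $E_j(r)$ be the intersection of all $A_{r'}$ with r′ in the same block of level j as r. These sets increase with j, the set $E_0$ does not depend on r, and $D(A_r\setminus E_j(r))\le\eta2^{-j}$.

The difference $E_j(r)\setminus E_{j-1}(r)$ has probability at most $\eta2^{1-j}$, and takes at most $2^j$ values as r varies. Let $Y_j$ be the maximum of X over these values. For every n,

$$\sup_rX(A_r)\le e^{\beta M\eta2^{-n}}X(E_0)\prod_{j=1}^nY_j.$$

The weights $w_j=\frac13(\frac23)^{j-1}$ satisfy $\sum w_j=1$, $\sum jw_j=3$ and $\sum2^{-j}/w_j=6$. Apply Hölder's inequality with exponents $1/w_1,\dots,1/w_n$ under the measure $X(E_0)\,d\mathbb P$, giving the remaining weight to the constant 1. This measure has mass at most G. Bounding each maximum by a sum and using (7), we obtain

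$$\mathbb E\Big[X(E_0)\prod_{j=1}^nY_j\Big]\le G\prod_{j=1}^n\Big(2^j\exp\big(M\beta^2\eta2^{-j}/w_j^2\big)\Big)^{w_j}\le8eG.$$

Let n → ∞. By (8) and Markov's inequality, the block contains a deceptive network with probability at most $8e\cdot e^{-mI}$. There are $\binom NK$ subsets, each with at most 1 + 6KMβ² blocks of level 0. Since 8e < 22 and Mβ² ≤ γ²m/(1 − ε)², this proves (6).

For the second statement put x = mI. By (4), x ≥ γ²εm/2. For x ≥ 1 the bound (6) is thus at most $1067\,\delta\,xe^{H-x}$, which decreases in x. Since H ≥ 1, we have H + ln H + 10 ≤ 12H. At x = H + ln H + 10 the bound is therefore at most $1067\cdot12\,e^{-10}\delta<\delta$. ❑

For the lower bounds we look for networks that err only on points which are under-represented in the test set. This is a standard strategy, used for half-spaces in [Kontorovich 2026]. The next two lemmas reduce it to a question about random subsets.

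**Lemma 4:** *There is an absolute constant $c_0>0$ with the following property. Let Y have mean μ and be either Poisson or Bin(n, p) with p ≤ 1/2. If 0 < ρ ≤ 1/8 and $\gamma^2\mu\le c_0\ln(1/\rho)$, then P(Y ≤ (1 − γ)μ) ≥ ρ.*

**proof:** Let $2c_0$ be the infimum of kl(1/4, ρ)/ln(1/ρ) over 0 < ρ ≤ 1/8. The ratio is continuous and positive, and tends to 1/4 at 0, so $c_0>0$.

In the binomial case apply (5) to the event in question. We have π′ ≥ 1/4 by theorem 2, or directly if n = 1. If π < ρ, then

$$2c_0\ln(1/\rho)<\mathrm{kl}(\pi',\pi)\le nI(p,\gamma)\le2\gamma^2\mu,$$

a contradiction. The Poisson case follows by letting n → ∞ with μ fixed. ❑

**Lemma 5:** *Let $\varepsilon,\delta\le10^{-4}$.*

*(a) We have $m^*\ge c\ln(1/\delta)/(\gamma^2\varepsilon)$.*

*(b) Consider a family of traces on a finite set Ω, each with at most v points, where |Ω| ≤ v/(256ε). Let Λ contain each point of Ω independently with probability ρ ≤ 1/8. Let U be the largest size of a member of the family contained in Λ, or 0 if there is none. If $\mathbb EU\ge v/64$, then $m^*\ge c\,v\ln(1/\rho)/(\gamma^2\varepsilon)$.*

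**proof:** (a) Take one network and a distribution under which its error is 2ε. By lemma 4 it is deceptive with probability at least 2δ whenever $1\le m\le c_0\ln(1/(2\delta))/(2\gamma^2\varepsilon)$.

(b) Choose one network for each trace. Give each point of Ω probability w = 256ε/v, and put the remaining mass on a distant point that none of these networks covers. All samples have label −1. Let

$$m=\left\lfloor\frac{c_0\ln(1/\rho)}{4\gamma^2w}\right\rfloor.$$

It suffices to show m\* ≥ c(m + 1). If γ²m < 512 this follows from (a), so assume γ²m ≥ 512.

Take an infinite sequence of samples, the first m of which form the test set. Consider an initial segment whose length is an independent Poisson variable with mean (1 + γ)m. By Chebyshev's inequality it contains the test set, except with probability at most 2/(γ²m) ≤ 1/256.

Call a point of Ω *light* if it occurs at most (1 − γ)mw times in the segment. The counts are independent Poisson variables with mean (1 + γ)mw. By lemma 4, with 2γ/(1 + γ) in place of γ, each point is light with probability at least ρ.

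Since U ≤ v and $\mathbb EU\ge v/64$, we have P(U ≥ v/128) ≥ 1/128. So with probability at least 1/256 > δ, the segment contains the test set and some trace of size at least v/128 consists of light points only. The corresponding network has error at least 2ε and is deceptive. Hence m\* > m. ❑

We can now prove the main result.

**Theorem 4:** *Let d ≥ 1, 2 ≤ K ≤ N, 0 < γ ≤ 1 and $0<\varepsilon,\delta\le10^{-4}$. Put κ = min(K, N − K) and*

$$\Phi=\kappa\ln\min\left(\frac N\kappa,\frac{\kappa^{d-1}}{\varepsilon^d}\right),$$

*with Φ = 0 if κ = 0. Then*

$$c\,\frac{\Phi+\ln(K/(\varepsilon\delta))}{\gamma^2\varepsilon}\le m^*\le C\,\frac{\Phi+\ln(K/(\varepsilon\delta))}{\gamma^2\varepsilon}.$$

*The upper bound holds for all ε, δ ≤ 1/2.*

**proof:** *Upper bound.* Theorem 3 settles κ = 0. For κ ≥ 1 we have N/κ ≥ 2, so $\ln\binom NK\le\kappa\ln(eN/\kappa)\le3\kappa\ln(N/\kappa)$. Theorem 3 therefore gives the bound with the first term of the minimum.

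For the second term we use theorem 1. Fix Q and u. Every vote is a signed sum of κ indicators of balls, to which the vote of all N kernels is added if K > N/2. We classify these two components separately.

- For d ≥ 2, split the balls into parts of diameter at most u/(2κ). Record the part and the sign of each of the κ balls. There are at most $(C\kappa/u)^{(d+1)\kappa}$ records.
- For d = 1, write the signed sum as a sum of κ indicators of left half-lines minus another such sum. Classify a half-line B by $\lfloor4\kappa Q(B)/u\rfloor$. Each class has diameter at most u/(4κ), because the half-lines are nested. Record the two multisets of classes. There are at most $\binom{\lfloor4\kappa/u\rfloor+\kappa}{\kappa}^2\le(5e/u)^{2\kappa}$ records.
- If K > N/2, also record ⌊2τ(r)/u⌋, where τ is now formed with Q and all N kernels. There are at most 5K/u values.

For two networks with equal records, each component differs on a set of Q-measure at most u/2. Their error sets are thus within distance u. Let κ′ = κ for d ≥ 2 and κ′ = 1 for d = 1. The condition of theorem 1 holds with

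$$v=(d+1)\kappa+1,\qquad a^v=5K(C\kappa')^{(d+1)\kappa}.$$

Since d + 1 ≤ 3(d − 1) for d ≥ 2,

$$W_0:=v\ln\frac a\varepsilon+\ln\frac1\delta+1\le C\left(\kappa\ln\frac{\kappa^{d-1}}{\varepsilon^d}+\ln\frac K{\varepsilon\delta}\right).$$

For each j ≥ 0 apply theorem 1 to the error sets with $2^j\varepsilon<D(A)\le\min(1,2^{j+1}\varepsilon)$, taking x = ln(1/δ) + j + 1. The exceptional probabilities sum to less than δ, and $W\le W_0+j\le2^jW_0$. The deviations are therefore at most $C2^j(\sqrt{m\varepsilon W_0}+W_0)$. This is less than $\gamma m2^j\varepsilon$ once m exceeds a sufficiently large multiple of $W_0/(\gamma^2\varepsilon)$. No network is then deceptive.

*Lower bound.* It suffices to bound $\gamma^2\varepsilon m^*$ from below by a constant multiple of each of ln(1/δ), ln(1/ε), ln K and Φ. The first is lemma 5(a), and for the others we use lemma 5(b). Constructions in a lower dimension embed in $\Re^d$.

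*The term ln(1/ε).* Let n = ⌊1/(256ε)⌋ ≥ 39 and Ω = {1, …, n}. By lemma 2 with Z = {0}, every single point is a trace. Take v = 1 and ρ = 1/n. Then $\mathbb EU=1-(1-1/n)^n\ge1/2$, and ln n ≥ c ln(1/ε).

*The term ln K.* We may assume K ≥ 4. Let $v=\lfloor\log_4K\rfloor$, and list the subsets of Ω = {1, …, v} as $B_1,\dots,B_{2^v}$. The set $Z=\bigcup_j(B_j-jv)$ has $v2^{v-1}\le K/2$ elements. In lemma 2 the radius jv gives the trace $B_j$. With ρ = 1/8 we have $\mathbb EU=v/8$.

*The term Φ.* If κ ≤ 1 then N ≤ K + 1. In that case, and also if N < 2048, we have Φ ≤ C ln(K/ε) and are done. Otherwise put

$$k=\min(\lfloor\kappa/2\rfloor,\lfloor N/2048\rfloor),\qquad P=N/(8k).$$

Then k ≥ κ/2048, P ≥ 256, P² ≥ N/κ and (k/ε)² ≥ κ/ε. So it is enough to obtain k min(ln P, ln(1/ε)) for d = 1, and k min(ln P, d ln(k/ε)) for d ≥ 2. Lemma 1 allows a list of kP hyperplanes.

For d = 1 the hyperplanes are points. Let Ω consist of k groups of n = ⌊min(P, 1/(256ε))⌋ points. By lemma 1 every subset of at most k points is a trace. Take v = k and ρ = 1/n. Each group meets Λ with probability at least 1/2, so $\mathbb EU\ge k/2$. This gives the bound c k ln n, as required.

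For d ≥ 2 take ρ = 1/8 and

$$t=\left\lfloor\log_{16}\min\left(P,\frac k{8\varepsilon}\right)\right\rfloor\ge2,\qquad s=\min\left(\left\lfloor\frac d2\right\rfloor,\left\lfloor\frac{\log_{16}P}t\right\rfloor\right)\ge1,\qquad n=\frac{8^{t-1}}4.$$

Either $st\ge\frac12\log_{16}P$ or s ≥ d/3. In both cases

$$st\ge c\min(\ln P,\ d\ln(k/\varepsilon)).\tag{9}$$

We use a narrow grid of the kind known from incidence geometry [Elekes 2002]. The grid is {1, …, t} × {1, …, k + nt}, and the lines are

$$y=ax+i,\qquad1\le a\le n,\quad1\le i\le k.$$

Each line contains t grid points. Lines with the same intercept i share no grid point, and at most n lines pass through any point.

Let Ω consist of s copies of the grid, where copy j lies in the coordinate plane $(x_j,y_j)$ of $\Re^{2s}$. Put v = kst. Since $nt\le16^t/64\le k/(512\varepsilon)$ and k ≤ k/(512ε), we have |Ω| ≤ v/(256ε).

For each i, each nonempty set B of copies and each choice of slopes $(a_j)_{j\in B}$, list the hyperplane

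$$\sum_{j\in B}(y_j-a_jx_j)=i.$$

It meets copy j in the line $y=a_jx+i$ if j ∈ B, and misses it otherwise. The list has at most $k(n+1)^s\le k16^{st}\le kP$ members. So by lemma 1, if we choose at most one line for each intercept in each copy, the grid points on the chosen lines form a trace. It has at most v points.

Call a line *full* if its t grid points all lie in Λ. Choose every line that is the only full line with its intercept in its copy. The resulting trace lies in Λ.

To bound its size, consider a line ℓ and a grid point z on it. Call this pair *isolated* if ℓ is full, and no other line of that copy with the same intercept or through z is full. Given that ℓ is full, each of these at most 2n other lines is full with probability at most $\rho^{t-1}$. So the pair is isolated with probability at least

$$\rho^t(1-2n\rho^{t-1})=\rho^t/2.$$

Different isolated pairs have different points, and all these points belong to the trace. Hence

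$$\mathbb EU\ge sknt\,\rho^t/2=v/64.$$

Lemma 5(b) and (9) complete the proof. ❑

Finally we show that the leading constant in theorem 3 cannot be lowered. Since H → ∞ as K/N → 0, theorem 3 and the next theorem together give (3).

**Theorem 5:** *For every 0 < ζ < 1 there is a number $L_0$ such that*

$$m^*\ge(1-\zeta)H/I$$

*whenever K ≥ 2, $N\ge L_0K$, d > N, 0 < γ ≤ 1 and 0 < ε, δ ≤ 1/2.*

**proof:** Let m = ⌊(1 − ζ)H/I⌋ and y = mI/K. We show that a deceptive network exists with probability greater than δ. All limits refer to N/K → ∞ with ζ fixed, and are uniform in the other parameters. Since I ≤ 1 and H ≥ K ln(N/K), we have y → ∞.

Let 0 < η ≤ 1/12 depend only on ζ; it is chosen below. Put

$$T=\lceil\eta/\varepsilon\rceil,\qquad q=(1+2\eta)\varepsilon T,\qquad\nu=\frac m{TK},\qquad L=\lfloor N/K\rfloor-1.$$

Then ε ≤ q ≤ ε + 3η ≤ 3/4. By (4), γ²qν ≥ y/2 → ∞.

*The construction.* Form K groups of L + 1 kernels, numbered 0, …, L within each group. Group 1 has label +1 and the other groups have label −1. Leftover kernels are not used.

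A sample has label −1. It consists of a uniformly distributed *cell* (t, i) ∈ {1, …, T} × {1, …, K} and independent bits $b_1,\dots,b_L$, each equal to 1 with probability q. Put $b_0=0$. By lemma 3 we can arrange that no kernel covers this sample before radius $r_t$, that all kernels cover it from $r_{t+1}$ on, and that at $r_t$ it is covered by exactly the following kernels:

- If i = 1, the kernels a of group 1 with $b_a=1$.
- If i > 1, all of group 1 and the kernels a of group i with $b_a=0$.

Select kernel $a_i$ from each group i, and use radius $r_t$. In cell (t, i) the vote is $b_{a_i}$. In cells with a different first index it is 0 or 2 − K, so no error occurs there.

Call a cell *successful* if, for some a ≥ 1, at most (1 − γ)qν of its test samples have $b_a=1$. Suppose that for some t at least (1 − η)K of the cells (t, i) are successful. Select such an a for each of them, and select 0 for the others. Each successful cell contributes q/(TK) to the error and at most (1 − γ)q/(TK) to the measured error. The error is at least (1 − η)(1 + 2η)ε > ε, so this network is deceptive.

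*One cell.* Call a cell *regular* if it contains n ≤ (1 + ηγ)ν test samples. For such n let π = P(Bin(n, q) ≤ (1 − γ)qν). Put γ′ = min(1, (1 + 2η)γ), and let π′ be the probability of the same event under Bin(n, (1 − γ′)q).

If γ′ = 1 then π′ = 1. Otherwise the latter distribution has mean at most (1 − γ − ηγ)qν and variance at most qν. Chebyshev's inequality then gives π′ ≥ 1 − 1/(η²γ²qν) → 1. By (4),

$$nI(q,\gamma')\le(1+\eta)(1+2\eta)^3\frac{\psi(q,\gamma')}{\psi(\varepsilon,\gamma)}\,y.$$

Since ψ is uniformly continuous and at least 1/2, we can choose η so that this is at most (1 + ζ/4)y. For large N/K, (5) now gives

$$\ln(1/\pi)\le(1+\zeta/2)y\le(1-\zeta/2)H/K.$$

Put u = ln(T/δ)/K and $B=L^{\zeta/8}$, so that B → ∞. Since 1/ε ≤ T/η, we have H/K ≤ ln L + u + O(1). For large N/K it follows that $L\pi\ge B^2e^{-u}$.

Given the number of test samples in each cell, the cells succeed independently. Each regular cell succeeds with probability

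$$1-(1-\pi)^L\ge1-\exp(-B^2e^{-u}).\tag{10}$$

*All cells.* By Chebyshev's inequality, a cell is irregular with probability at most 1/(η²γ²ν) → 0. By Markov's inequality, with probability 1 − o(1) at most a fraction η/4 of the cells is irregular. Condition on cell counts with this property. At least T/2 values of t then have at most ηK/2 irregular cells; call these values *usable*.

Suppose $e^u\le B$, and fix a usable t. By (10), each of its regular cells fails with probability at most $e^{-B}$. The probability that more than ηK/2 of them fail is at most $2e^{-B}/\eta\to0$. So a deceptive network exists with probability 1 − o(1) > δ.

Suppose instead $e^u>B$. Then (10) is at least $1-\exp(-Be^{-u})\ge Be^{-u}/2$. For a usable t, all regular cells succeed with probability at least $(Be^{-u}/2)^K$, which is at least 100δ/T once B ≥ 200. This happens for some usable t with probability at least $1-e^{-50\delta}\ge1.9\,\delta$. After removing the conditioning, the probability still exceeds δ. ❑

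## Discussion

Formula (2) shows two regimes. For K ≤ N/2 and $N\le(K/\varepsilon)^d$, the selection of the kernels costs K ln(N/K), and the dimension plays no role. Beyond that point further kernels do not change the order of m\*. The cost is then K ln(1/ε) on the line, and dK ln(K/ε) in every dimension d ≥ 2. Even for K = N, when only the radius is tuned, both ln K and ln(1/ε) are unavoidable.

Capacity bounds do not give this answer. The estimate O(dK ln K) of [Baum 1989], inserted in [Li 2001], yields the product of ln K and ln(1/ε), where the true cost has their sum. The closest lower bounds we know are the capacity Ω(dK ln K) of unions of K half-spaces for d ≥ 4 [Csikós 2019], transferred to balls in [Bhusal 2026], and the deviation bounds for a single half-space in [Kontorovich 2026]. The upper bound in theorem 4 rests on standard empirical process tools. The main new part is the matching lower bound, which covers the plane and every N.

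For a numerical comparison take N = 1000, K = 20, ε = δ = 0.05 and γ = 1/2. Bound (1) asks for about 2.7 million samples. The inequality of [Portier 2026], with $(2mK+1)\binom NK$ dichotomies, asks for about 36,000. Theorem 3 asks for fewer than 15,000. Larger ghost samples also improve the constants in general bounds ([Catoni 2004], [Leboeuf 2021]). By theorem 5, however, no dimension-free bound can improve on theorem 3 by a fixed factor as K/N → 0. This is the regime in which [Kraaijveld 1991] discusses consistency.

The results have three limitations. The lower bound of theorem 4 is proved for $\varepsilon,\delta\le10^{-4}$, a threshold we have not optimized. The leading constant is determined only for K/N → 0 and d > N. Finally, the lower bounds concern the guarantee given by (1), which holds for all kernel positions and all selection procedures. A particular procedure, or kernels drawn from a particular distribution, may need fewer test samples.

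## Literature

- [Anthony 1993] Anthony, M., and Shawe-Taylor, J., "A Result of Vapnik with Applications", Discrete Applied Mathematics 47, pp. 207-217, 1993.
- [Baum 1989] Baum, E.B., and Haussler, D., "What Size Net Gives Valid Generalization?", Neural Computation 1, pp. 151-160, 1989.
- [Bhusal 2026] Bhusal, G., Do, D., Merkurjev, E., Miller, K., and Wojtowytsch, S., "Generalization Bounds in Geometric Machine Learning with Applications to Active Learning", arXiv:2612.33968, 2026.
- [Bousquet 2002] Bousquet, O., "A Bennett Concentration Inequality and its Application to Suprema of Empirical Processes", C. R. Mathématique 334, pp. 495-500, 2002.
- [Catoni 2004] Catoni, O., "Improved Vapnik Cervonenkis Bounds", arXiv:math/0410280, 2004.
- [Chernozhukov 2014] Chernozhukov, V., Chetverikov, D., and Kato, K., "Gaussian Approximation of Suprema of Empirical Processes", Ann. Statist. 42, pp. 1564-1597, 2014.
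- [Csikós 2019] Csikós, M., Mustafa, N.H., and Kupavskii, A., "Tight Lower Bounds on the VC-dimension of Geometric Set Systems", JMLR 20, 2019.
- [Devroye 1988] Devroye, L., "Automatic Pattern Recognition: A Study of the Probability of Error", IEEE Trans. PAMI 10, 1988.
- [Dudley 1979] Dudley, R.M., "Balls in $\Re^k$ Do Not Cut All Subsets of k+2 Points", Advances in Mathematics 31, pp. 306-308, 1979.
- [Elekes 2002] Elekes, G., "Sums versus Products in Number Theory, Algebra and Erdős Geometry", in Paul Erdős and his Mathematics II, 2002.
- [Fukunaga 1989] Fukunaga, K., and Hayes, R.R., "The Reduced Parzen Classifier", IEEE Trans. PAMI 11, 1989.
- [Giné 2001] Giné, E., and Guillou, A., "On Consistency of Kernel Density Estimators for Randomly Censored Data: Rates Holding Uniformly over Adaptive Intervals", Ann. Inst. H. Poincaré Probab. Statist. 37, pp. 503-522, 2001.
- [Greenberg 2014] Greenberg, S., and Mohri, M., "Tight Lower Bound on the Probability of a Binomial Exceeding its Expectation", Statist. Probab. Lett. 86, pp. 91-98, 2014.
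- [Haussler 1995] Haussler, D., "Sphere Packing Numbers for Subsets of the Boolean n-Cube with Bounded Vapnik-Chervonenkis Dimension", J. Combin. Theory A 69, pp. 217-232, 1995.
- [Kontorovich 2026] Kontorovich, A., and Larsen, K.G., "A Fine-Grained Understanding of Uniform Convergence for Halfspaces", arXiv:2605.06004, 2026.
- [Kraaijveld 1991] Kraaijveld, M.A., and Duin, R.P.W., "Generalization Capabilities of Minimal Kernel-Based Networks", Proc. IJCNN, pp. 843-848, 1991.
- [Leboeuf 2021] Leboeuf, J.-S., LeBlanc, F., and Marchand, M., "Improving Generalization Bounds for VC Classes Using the Hypergeometric Tail Inversion", arXiv:2111.00062, 2021.
- [Li 2001] Li, Y., Long, P.M., and Srinivasan, A., "Improved Bounds on the Sample Complexity of Learning", J. Comput. System Sci. 62, pp. 516-527, 2001.
- [Ossiander 1987] Ossiander, M., "A Central Limit Theorem under Metric Entropy with $L_2$ Bracketing", Ann. Probab. 15, pp. 897-919, 1987.
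- [Parzen 1962] Parzen, E., "On Estimation of a Probability Density Function and Mode", Ann. Math. Statist. 33, pp. 1065-1076, 1962.
- [Portier 2026] Portier, F., "A Uniform Relative Deviation Inequality for VC-Subgraph Classes", arXiv:2607.11719, 2026.
- [Specht 1990] Specht, D.F., "Probabilistic Neural Networks", Neural Networks 3, pp. 109-118, 1990.
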